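# The Price of Distributed Synthesis for Linear Average Consensus Over Noisy Directed Graphs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consensus protocols for directed networks are attractive when each agent can design its own weights from local information. We determine what this costs when the links are noisy and the transmissions are linear in the received signals. Consider $n$ labelled agents on a fixed strongly connected graph of diameter at most $D\le n$, each choosing its coefficients from its $r$-hop neighborhood. For any fixed nontrivial accuracy, the optimal worst-case transmit energy is $(2n/D)^{\Theta(D/r)}$, up to factors polynomial in $n$, under bounded or Gaussian noise. The lower bound allows time-varying and signed coefficients, unlimited memory, shared randomness, arbitrary output rules and any finite running time. In particular, polynomial energy on all strongly connected graphs requires $r=\Omega(n/\log n)$. We also treat deterministic linear broadcast protocols designed from out-degrees, under bounded noise. For errors $\mu\to0$ with $\log(1/\mu)=o(n\log n)$, their optimal peak amplitude is $n^{(1+o(1))n}$, and a suitable tuning of NR-PushSum attains it.

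*Keywords:* average consensus, push sum, communication noise, directed graphs, distributed synthesis, lower bounds.

## I. Introduction

PushSum [2] computes an average over a directed graph with weights that each agent derives from its out-degree. Khatana and Salapaka [1] adapted it to bounded link noise. Their algorithm, NR-PushSum, damps the received signals and re-injects the initial values. They stress that it combines three features: arbitrary directed topologies, distributed synthesis, and an error that can be tuned to be small. The tuning works by making the injected signal large relative to the noise, and its cost is not examined. Other noise-tolerant schemes appear in [3], [4], [5], and [6] is a recent survey.

The known limitations closest to this question fall into three groups.

(i) Polynomial bounds on speed or noise accumulation hold for local averaging on lines, lattices and undirected graphs [7], [8], [9].

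(ii) Exponential effects arise for particular dynamics. Examples are equal-neighbor averaging on directed graphs [10] and asymmetric platoons of identical time-invariant agents [12]. The analyses in [11], [13] depend on the imbalance of a given weight matrix. These results leave open whether a better local design avoids the problem.

(iii) The cost of limited design information has been studied for state feedback [14]. Walking agents need large memory to explore anonymous directed graphs [15].

This leaves two questions:

1. Can any locally designed linear protocol average over all noisy, strongly connected directed graphs with polynomial energy?
2. If not, how much of the topology must the agents know?

Our contributions are as follows.

1) Fix an error tolerance $\mu\in(0,1)$ for inputs in $[-1,1]$. Every linear protocol designed from labelled $r$-hop neighborhoods needs worst-case energy at least $2^{-18}(2n/D)^{L/2}$, provided $L=\lfloor(1-\mu)D/(660r)\rfloor\ge1$ (Theorem 1). We know of no earlier superpolynomial lower bound for this class, even for $r=1$.

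2) A deterministic protocol in this class uses energy $O(\mu^{-2}n^{25}(2n/D)^{30D/r})$ (Theorem 2). For fixed $\mu$, polynomial energy is therefore possible exactly when $r=\Omega(D\log(2n/D)/\log n)$. Without a diameter restriction, the lower bound $2^{\Omega(n/r)}$ holds even on graphs of total degree three.

3) Among deterministic linear broadcast protocols designed from out-degrees, NR-PushSum has the optimal leading exponent of peak amplitude under bounded noise, in the range of errors given in the abstract (Theorems 3 and 4).

The main difficulty in the lower bound is feedback. The energy constraint applies only to strongly connected graphs, where one part of the network might cancel the amplification of another. We place two variable subnetworks in a ring. An attenuating configuration of either one almost opens the loop around the other, and this forces the other to have an attenuating configuration too. Causality turns this circular statement into an induction on time.

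The subnetworks are variants of Moore's combination lock [16]. We also use a standard small-gain estimate and Bonami's inequality [17]. The upper bound borrows random waypoints from Ullman and Yannakakis [18] and ratio decoding from [2]. Constants are not optimized.

Section II gives the model, and Section III constructs the hard networks and the matching protocol. Section IV proves the energy bounds. Section V treats out-degree designs, and Section VI concludes.

## II. Definitions, Notations and Problem Description

### A. Definitions and notations

Graphs are directed, have no self-loops, and have vertex set $[n]=\{1,\dots,n\}$. For integers $1\le D\le n$, let $\mathcal G(n,D)$ be the class of strongly connected graphs of directed diameter at most $D$.

**Definition 1 (View).** For an integer $r\ge1$, the *$r$-view* of agent $i$ is the labelled subgraph, rooted at $i$, induced by the agents within distance $r$ of $i$ when link directions are ignored.

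We write $\|\cdot\|$ for the Euclidean or Frobenius norm, and $\|B\|_t$ for the norm of the first $t$ rows of $B$. Then

$$
\begin{aligned}
\|AB\|_t&\le\|A\|_t\|B\|_t&&\text{if $A$ is lower triangular},\\
\|AB\|_{t+1}&\le\|A\|\,\|B\|_t&&\text{if $A$ is strictly lower triangular.}
\end{aligned}\tag{1}
$$

The symbol $\operatorname{avg}$ denotes a uniform average, and $d_{TV}$ is total variation distance.

### B. Setup

Agent $i$ holds $u_i\in[-1,1]$ and must estimate $\bar u=\frac1n\sum_ju_j$. At each time $k\in[T]$, each link $e$ carries a scalar $s_e(k)$, which is received as $\xi_e(k)=s_e(k)+\eta_e(k)$. Vector messages are sent one entry at a time. We normalize the noise level and consider two models:

- **(B)** $\eta$ is an arbitrary fixed array with $|\eta_e(k)|\le1$, as in [1].
- **(G)** The entries of $\eta$ are independent standard Gaussians.

**Definition 2 (Local linear protocol).** An *$r$-local linear protocol* has a finite horizon $T$ and a shared random seed, independent of the graph, inputs and noise. On a link $e$ leaving agent $j$, it sends

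$$
s_e(k)=b_e(k)+\sum_{f\text{ entering }j}\ \sum_{l<k}K_{ef}(k,l)\,\xi_f(l).\tag{2}
$$

The matrices $K_{ef}$ are functions of the seed and the $r$-view of $j$. The offsets $b_e$ may also depend, in any way, on $u_j$. The output $z_i$ is any measurable function of the seed and of the view, input and received signals of $i$. All these rules may depend on $n,D,r$ and the target accuracy.

**Definition 3 (Accuracy and energy).** Let $0<\mu<1$. A protocol is *$\mu$-accurate with energy $E$* on a class of graphs if

$$
\mathbb P(|z_i-\bar u|\le\mu)\ge\tfrac34,\qquad \mathbb E\|s_e\|^2\le E
$$

for every graph in the class, input, agent $i$ and link $e$. Under (B) this is required for every admissible $\eta$. We write $E^*(n,D,r,\mu)$ for the infimum of such $E$ over $r$-local linear protocols on $\mathcal G(n,D)$.

Accuracy $\mu=1$ would be trivial, since the agents could output zero.

Stacking (2) gives $\xi=K\xi+b+\eta$. By causality $K$ is nilpotent, so

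$$
\xi=R(b+\eta),\qquad s=Rb+(R-I)\eta,\qquad R=\sum_{m\ge0}K^m.\tag{3}
$$

For $e\ne f$, the $T\times T$ block $R_{ef}$ is strictly lower triangular.

### C. NR-PushSum as a local linear protocol

Let $d_j$ be the out-degree of $j$. Set $P_{ij}=1/(1+d_j)$ if $i=j$ or $j\to i$ is a link, and $P_{ij}=0$ otherwise. With these weights, NR-PushSum is

$$
\begin{aligned}
x(k+1)&=[I+\beta(k)(P-I)]x(k)+\theta(k)u+\beta(k)\eta_x(k),\\
y(k+1)&=[I+\beta(k)(P-I)]y(k)+\theta(k)\mathbf 1+\beta(k)\eta_y(k),
\end{aligned}\tag{4}
$$

where $x(0)=u$, $y(0)=\mathbf 1$ and $z_i=x_i/y_i$. The $i$th entries of $\eta_x,\eta_y$ are sums of the noises on links entering $i$. Stopped at any finite time, (4) satisfies Definition 2 with $r=1$, whatever the gains.

**Remark 1.** The exact agreement asserted in [1] does not hold under its assumptions that $\beta(k)\in[0,1)$ and $\theta(k)\ge0$ are summable. For two mutually linked agents without noise, (4) gives

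$$
|z_1(k)-z_2(k)|\ge|u_1-u_2|\,\frac{\prod_{l\ge0}(1-\beta(l))}{1+\sum_{l\ge0}\theta(l)}
$$

for all $k$, and this is positive when $u_1\ne u_2$. We therefore ask only for approximate agreement and use none of the convergence theorems of [1].

## III. Hard Networks and a Matching Protocol

### A. Networks with two locks

Fix integers $L\ge1$ and $w\ge72$ with $9rwL<n$. Some agents are designated as *junctions*. An *out-tail* of a junction is a directed path of $r$ further agents leaving it. An *in-tail* is such a path entering it. All tails are disjoint. Adding one link from the free end of an out-tail to the free end of an in-tail forms a *cable*. Only these joining links vary within our family. All labels and all other links are fixed.

There are three special junctions:

- $S$ has one in-tail and $2wL+1$ out-tails.
- $Q$ has $2wL+1$ in-tails.
- $Q'$ has one out-tail.

There are also two *locks*, indexed by $X\in\{1,2\}$. Each has its own junctions $v_0,\dots,v_L$. Junction $v_0$ has one in-tail, and $v_L$ has one out-tail. The link entering $v_0$ is the lock's *entrance*, and the link leaving $v_L$ is its *exit*.

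For every $(\ell,j)\in[L]\times[w]$, each lock has a *switch*. The switch owns an out-tail of $v_{\ell-1}$, an in-tail of $v_\ell$, an out-tail of $S$ and an in-tail of $Q$. A *setting* $c\in\{0,1\}^{L\times w}$ joins them as follows:

- If $c_{\ell j}=1$, the cables are $v_{\ell-1}\to v_\ell$ and $S\to Q$.
- If $c_{\ell j}=0$, the cables are $v_{\ell-1}\to Q$ and $S\to v_\ell$.

A *route* $p\in[w]^L$ is identified with the setting whose nonzero entries are exactly the $(\ell,p_\ell)$.

The remaining agents form a set $U$. Each of them has one link from $Q$ and one link to $Q'$.

In the graph $G(X,p,c)$, lock $X$ is the *return lock*. It has setting $p$ and is attached by cables $Q'\to v_0$ and $v_L\to S$. The other lock is the *forward lock*. It has setting $c$ and is attached by cables $S\to v_0$ and $v_L\to Q$. Apart from the switch cables touching $S$ or $Q$, the layout is

$$
S\to\text{forward lock}\to Q\to U\to Q'\to\text{return lock}\to S.
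$$

**Lemma 1.** For all $X,p,c$, the graph $G(X,p,c)$ is strongly connected, has diameter at most $24rL$, and satisfies $|U|\ge n-9rwL$.

*Proof.* There are $2L+5$ junctions and $4wL+4$ cables. They use $2L+5+2r(4wL+4)\le9rwL$ agents.

Route $p$ gives a path from $Q$ to $S$ through $Q'$ and all junctions of the return lock. From any junction of the forward lock, following cables forward leads to $Q$, and following them backward leads to $S$. Hence all junctions lie in one strong component. Every other agent lies on a path between junctions.

The junctions cut a shortest path into at most $2L+6$ pieces, each of length at most $2r+1$. Finally, $(2L+6)(2r+1)\le24rL$. ∎

### B. A waypoint protocol

The following lemma is proved in Appendix A.

**Lemma 2.** There is a family $\mathcal F$ of subsets of $[n]$, closed under taking subsets, with $|\mathcal F|\le4n^3(2n/D)^{6D/r}$ and the following property. For any distinct agents $i_0,\dots,i_d$ with $1\le d\le D$, there are indices $0=t_0<t_1<\dots<t_m=d$, with gaps at most $r$, such that $\{i_{t_1},\dots,i_{t_m}\}\in\mathcal F$.

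The protocol has $D$ phases. In each phase, every link carries one pair of scalars for each *tag* $(j,W)\in[n]\times\mathcal F$. Tags are identified by time slots, and $j$ is called the source of the tag. Put

$$
T=2Dn|\mathcal F|,\qquad \nu=4n^2T,\qquad a=4\nu/\mu.
$$

Initially, agent $j$ holds $(au_j,a)$ under every tag $(j,W)$. In each phase, agent $v$ treats a pair held under $(j,W)$ as follows.

1. It sets $W'=W\setminus\{v\}$.
2. If $W'$ is empty or at directed distance greater than $r$ from $v$, it discards the pair.
3. Otherwise it sends the pair, under tag $(j,W')$, to its lowest-labelled out-neighbor on a shortest path to $W'$.

Pairs assigned to the same link and tag are added, and unused slots carry zero. The received pairs are the ones held in the next phase.

For each $j\ne i$, agent $i$ selects, among all pairs it received with source $j$, one with the largest second entry. It estimates $u_j$ by the ratio of the two entries, or by zero if the ratio is undefined. It outputs the mean of these estimates and $u_i$.

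All routing decisions depend only on the $r$-view, so this is a deterministic $r$-local linear protocol.

## IV. Energy Analysis

### A. Lower bound for all local linear protocols

Fix a protocol. In Lemmas 3–5, also fix its seed.

For lock $X$ with setting $c$, consider the paths of links $(a_0,\dots,a_m)$ from its entrance to its exit that use only the cables $v_{\ell-1}\to v_\ell$ in between. Its *open-loop matrix* $H^X(c)$ is the sum of $K_{a_ma_{m-1}}\cdots K_{a_1a_0}$ over these paths.

**Lemma 3.** The matrix $H^X(c)$ depends neither on the position of lock $X$ nor on the setting of the other lock. For $0\le t\le T$, the function $Z(c)=\|H^X(c)\|_t$ satisfies

$$
\operatorname{avg}_p\|H^X(p)\|_t^2\le(4/w)^L\operatorname{avg}_cZ^2,\tag{5}
$$

$$
\operatorname{avg}_cZ^4\le9^L(\operatorname{avg}_cZ^2)^2.\tag{6}
$$

Here $p$ ranges over all routes and $c$ over all settings.

*Proof.* The view of a lock junction consists of that junction and its tails, so it is fixed. An agent on a cable $v_{\ell-1}\to v_\ell$ sees other tails only to depth $r-1$. It therefore sees no joining link other than that of its own cable, and its view is fixed whenever that cable is present. Thus each path contributes a fixed matrix, and

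$$
H^X(c)=\sum_{p\in[w]^L}H^X(p)\prod_{\ell=1}^Lc_{\ell p_\ell}.
$$

Write $c_{\ell j}=(1+\sigma_{\ell j})/2$ with independent uniform signs $\sigma_{\ell j}$. The Fourier coefficient of $\prod_\ell\sigma_{\ell p_\ell}$ is $2^{-L}H^X(p)$. Parseval's identity gives $\operatorname{avg}_cZ^2\ge4^{-L}\sum_p\|H^X(p)\|_t^2$, which is (5).

Bonami's inequality [17, Sec. 9.1] states that a real polynomial $F$ of degree at most $L$ in independent uniform signs satisfies $\mathbb EF^4\le9^L(\mathbb EF^2)^2$. We have $Z^2=\sum_\alpha F_\alpha^2$ for such polynomials $F_\alpha$. By Cauchy–Schwarz, $\mathbb E[F_\alpha^2F_\beta^2]\le9^L\,\mathbb EF_\alpha^2\,\mathbb EF_\beta^2$. Summing over $\alpha,\beta$ gives (6). ∎

Next we compare the open and closed loops. In $G=G(X,p,c)$, let $e_0,e_1$ be the entrance and exit of the forward lock, and let $f_0,f_1$ be those of the return lock. Write $H=H^X(p)$, $H'=H^{3-X}(c)$ and

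$$
\Gamma(G)^2=\sum_{e\in\{e_1,f_0\}}\ \sum_{f\in\{e_0,f_1\}}\|R_{ef}\|^2.
$$

For $h\in\mathbb R^T$, let $\iota h$ be the array equal to $h$ on $f_1$ and zero elsewhere.

**Lemma 4.** (a) Let $\phi$ be supported on $e_0$ and the links leaving $U$. There is a vector $q\in\mathbb R^T$ such that $R(\phi-\iota Hq)$ vanishes on the link entering $S$, and

$$
(R\phi)_{f_0}=q+R_{f_0f_1}Hq,\qquad (R\phi)_{e_1}=H'\phi_{e_0}+R_{e_1f_1}Hq.\tag{7}
$$

(b) If $t<T$ and $\Gamma(G)\|H\|_t\le\frac12$, then $\|H'\|_{t+1}\le2\Gamma(G)$.

*Proof.* (a) Obtain $K^\circ$ from $K$ by setting block row $f_1$ to zero. Let $\xi^\circ$ solve $\xi^\circ=K^\circ\xi^\circ+\phi$, and put $q=\xi^\circ_{f_0}$.

The only cable entering $S$ begins with $f_1$. Hence $\xi^\circ$ vanishes on this cable and on all cables leaving $S$, except that $\xi^\circ_{e_0}=\phi_{e_0}$. Each lock is therefore driven only through its entrance, which gives

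$$
\xi^\circ_{e_1}=H'\phi_{e_0},\qquad (K\xi^\circ)_{f_1}=Hq.
$$

The second identity implies $(I-K)\xi^\circ=\phi-\iota Hq$, so $\xi^\circ=R(\phi-\iota Hq)$. Reading this equation on $f_0$ and $e_1$ yields (7).

(b) Apply (a) to each unit impulse on $e_0$, and collect the vectors $q$ as the columns of a matrix $Y$. Then

$$
R_{f_0e_0}=Y+R_{f_0f_1}HY,\qquad R_{e_1e_0}=H'+R_{e_1f_1}HY.
$$

By (1), the lower triangular matrices $R_{f_0f_1}H$ and $R_{e_1f_1}H$ have $\|\cdot\|_{t+1}$ at most $\frac12$. The first equation gives $\|Y\|_{t+1}\le2\Gamma$. The second then gives $\|H'\|_{t+1}\le\Gamma+\frac12\cdot2\Gamma$. ∎

Part (b) gains one time step, which drives the induction. Define

$$
g^2=2^{-8}(w/36)^{L/2},\qquad \varepsilon=4g(4/w)^{L/2},\qquad\text{so that}\quad g\varepsilon=\frac{3^{-L}}{64}.\tag{8}
$$

**Lemma 5.** Suppose that $\operatorname{avg}_{p,c}\Gamma(G(X,p,c))^2\le g^2$ for both values of $X$. Then $\operatorname{avg}_p\|H^X(p)\|^2\le\varepsilon^2$ for both values of $X$.

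*Proof.* We prove $\operatorname{avg}_p\|H^X(p)\|_t^2\le\varepsilon^2$ for both locks together, by induction on $t$. The case $t=0$ is trivial.

Assume the bound for some $t<T$ and fix $X$. The quantity

$$
\|H^X(p)\|_t^2/\varepsilon^2+\operatorname{avg}_c\Gamma(G(X,p,c))^2/g^2
$$

has average at most $2$ over $p$. So some route $p$ satisfies both

$$
\|H^X(p)\|_t^2\le2\varepsilon^2,\qquad\operatorname{avg}_c\Gamma(G(X,p,c))^2\le2g^2.
$$

Fix this route. Call $c$ *bad* if $\Gamma(G(X,p,c))\|H^X(p)\|_t>\frac12$. By Markov's inequality, the fraction of bad settings is at most $16g^2\varepsilon^2$.

Let $Z(c)=\|H^{3-X}(c)\|_{t+1}$. If $c$ is not bad, Lemma 4(b) gives $Z(c)\le2\Gamma(G(X,p,c))$. On the bad settings we use Cauchy–Schwarz, followed by (6) and (8):

$$
\operatorname{avg}_cZ^2\le8g^2+4g\varepsilon(\operatorname{avg}_cZ^4)^{1/2}\le8g^2+\tfrac1{16}\operatorname{avg}_cZ^2.
$$

Hence $\operatorname{avg}_cZ^2\le16g^2$. By (5),

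$$
\operatorname{avg}_{p'}\|H^{3-X}(p')\|_{t+1}^2\le16g^2(4/w)^L=\varepsilon^2.
$$

Since $X$ was arbitrary, the bound holds for both locks at time $t+1$. ∎

We also need a standard estimate for shifted noise, proved in Appendix B.

**Lemma 6.** Let $\eta$ have independent entries that are all standard Gaussian, or all have density $\cos^2(\pi x/2)$ on $[-1,1]$. The entries have mean zero and variance at least $1/8$. For every fixed array $h$, $d_{TV}(\eta,\eta+h)\le2\|h\|$.

**Theorem 1.** Let $0<\mu<1$ and suppose that $L=\lfloor(1-\mu)D/(660r)\rfloor\ge1$. Under either (B) or (G),

$$
E^*(n,D,r,\mu)\ge2^{-18}(2n/D)^{L/2}.
$$

*Proof.* Take $w=\lceil72n/D\rceil\le73n/D$. Then $9rwL<(1-\mu)n$ and $24rL\le D$. By Lemma 1, every $G(X,p,c)$ belongs to $\mathcal G(n,D)$ and has $|U|>\mu n$. Since $w/36\ge2n/D$, it suffices to rule out a $\mu$-accurate protocol with energy $E\le2^{-10}g^2$.

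*Step 1: energy bounds the closed-loop gains.* Under (B), average the guarantees over noise with the cosine density of Lemma 6, drawn independently of the seed. In both models, (3) then gives

$$
\mathbb E\|(Rb)_e\|^2\le E,\qquad\sum_{f\ne e}\mathbb E\|R_{ef}\|^2\le8E.
$$

In particular, $\mathbb E\,\Gamma(G)^2\le16E$ for every graph in the family.

Let $u^\pm$ equal $\pm1$ on $U$ and zero elsewhere. Let $b^\pm$ be the corresponding offsets and put $\phi=b^+-b^-$. Then $\phi$ is supported on the links leaving $U$, and $\mathbb E\|(R\phi)_{f_0}\|^2\le4E$.

*Step 2: choice of the graph.* Draw the seed, and independently draw $G=G(1,p,c)$ with $p,c$ uniform. By Markov's inequality, the hypothesis of Lemma 5 fails with probability at most $32E/g^2$. For a seed at which it holds, $\|H\|>4\varepsilon$ with probability at most $1/16$. Therefore the event

$$
\Gamma(G)\le g,\qquad\|(R\phi)_{f_0}\|\le g,\qquad\|H\|\le4\varepsilon\tag{9}
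$$

fails with probability at most $(32+16+4)E/g^2+1/16<1/8$. Fix a graph $G$ for which (9) holds with probability at least $7/8$ over the seed.

*Step 3: agent $S$ cannot distinguish the inputs.* Fix a seed satisfying (9). Take $q$ from Lemma 4(a) and let $h=Hq$. Since $\|R_{f_0f_1}H\|\le4g\varepsilon\le\frac12$, equation (7) gives $\|q\|\le2g$. Thus $\|h\|\le8g\varepsilon\le1/8$.

The received signals in the executions $(u^+,\eta-\iota h)$ and $(u^-,\eta)$ differ by $R(\phi-\iota h)$, which vanishes on the only link entering $S$. The input of $S$ is zero in both, so its output is the same. By Lemma 6, for this seed the laws of $z_S$ under $u^+$ and $u^-$ are within total variation distance $1/4$. After averaging over the seed, they are within $1/4+1/8$.

The two averages are $\pm|U|/n$, and $|U|/n>\mu$. Accuracy forces $\mathbb P(z_S>0)\ge3/4$ under $u^+$ and $\mathbb P(z_S>0)\le1/4$ under $u^-$. The distance is therefore at least $1/2$, a contradiction. ∎

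**Corollary 1.1.** Suppose that $L=\lfloor(1-\mu)n/(1200r)\rfloor\ge1$. Under (B) or (G), an $r$-local linear protocol that is $\mu$-accurate on all strongly connected graphs on $[n]$ of total degree at most three needs energy at least $2^{L/2-18}$.

*Proof.* Take $w=72$. Replace each junction by a directed path with one agent for each of its tails, with the in-tails attached first. Arrange $U$ as a directed path from the end of $Q$ to $Q'$. Every agent now meets at most three links. The number of agents outside $U$ is

$$
2(r+1)(4wL+4)\le1168rL<(1-\mu)n.
$$

Within each junction, every in-tail still reaches every out-tail by a unique path, so the graphs remain strongly connected. Include these internal paths in the definition of $H^X$. Junction agents see no joining link, and cable agents see at most their own. Hence Lemmas 3–5 and Steps 1–3 apply unchanged, with the first agent of $S$ as the observer. ∎

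### B. Upper bound for the waypoint protocol

**Theorem 2.** For $0<\mu<1$, under either (B) or (G), the waypoint protocol is $\mu$-accurate on $\mathcal G(n,D)$ with energy

$$
O\!\left(\mu^{-2}n^{25}(2n/D)^{30D/r}\right),
$$

where the implied constant is absolute.

*Proof.* The protocol adds and discards pairs but never copies them. Each initial pair and each noise sample therefore follows a single trajectory. Thus every pair sent or received with source $j$ has the form

$$
m(au_j,a)+(\delta_1,\delta_2),\qquad m\in\{0,\dots,|\mathcal F|\},\quad|\delta_1|,|\delta_2|\le\Lambda,\tag{10}
$$

where $\Lambda=\sum_{e,k}|\eta_e(k)|$. In both models $\mathbb E\Lambda^2\le(n^2T)^2$. So $\Lambda\le\nu$ with probability at least $3/4$, and always under (B).

*Claim:* Every agent $i\ne j$ receives a pair with source $j$ and $m\ge1$.

Apply Lemma 2 to a shortest path from $j$ to $i$, and let $W$ be the resulting set of waypoints. Follow the initial pair tagged $(j,W)$. Subpaths of a shortest path are shortest paths. Hence at $j$, and at each waypoint, the next waypoint is the unique nearest remaining one and lies within distance $r$. Every hop reduces the distance to the remaining set by one. The pair thus visits the waypoints in order and reaches $i$ within $D$ phases, which proves the claim.

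Suppose that $\Lambda\le\nu$. By the claim, the pair selected by $i$ has second entry at least $a-\nu>\nu$, so it has $m\ge1$. By (10), its ratio differs from $u_j$ by at most $2\nu/(a-\nu)<\mu$. Hence $|z_i-\bar u|\le\mu$.

By (10), the energy on each link is at most $T(a|\mathcal F|+\nu)^2$. Since $T\le2n^2|\mathcal F|$, this is $O(\mu^{-2}n^{10}|\mathcal F|^5)$. Lemma 2 completes the proof. ∎

**Corollary 2.1.** Fix $\mu\in(0,1)$ and let $D\le n$ and $r$ vary with $n$. Under either noise model, $E^*(n,D,r,\mu)$ is polynomially bounded in $n$ if and only if

$$
r=\Omega\!\left(\frac{D\log(2n/D)}{\log n}\right).
$$

If $(D/r)\log(2n/D)/\log n\to\infty$, then $E^*=(2n/D)^{\Theta(D/r)}$.

*Proof.* If the integer $L$ in Theorem 1 is zero, then $D/r=O(1)$ and the displayed condition holds. Otherwise $L\ge(1-\mu)D/(1320r)$. Combine Theorems 1 and 2. ∎

For fixed $r$ and $\mu$, the optimal energy is thus $2^{\Theta(n)}$ on general strongly connected graphs. It is already $n^{\Theta(\log n)}$ for $D=\lceil\log n\rceil$.

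**Remark 2.** Linearity is essential. Under (B), the symbols $\pm2$ carry bits without error, so labelled agents can flood quantized inputs with polynomial energy. Theorem 1 also does not cover schemes whose coefficients adapt to received data, such as the online eigenvector scaling in [5]. It does cover arbitrary nonlinear preprocessing of the $r$-view.

## V. Protocols Designed From Out-Degrees

We now turn to the narrower class containing (4), under (B), and measure peak amplitude. An *out-degree protocol* is deterministic, and an agent $j$ of out-degree $d$ sends the same signal

$$
s_j(k)=\alpha_d(k)u_j+\gamma_d(k)+\sum_{l<k}\kappa_d(k,l)\sum_{f\text{ entering }j}\xi_f(l)\tag{11}
$$

on all its out-links. The coefficients may depend on $n$ and $\mu$. The horizon may be infinite, and the output is any function of the agent's input, degrees and entire received history. The *peak amplitude* is the supremum of $|s_j(k)|$ over agents, times, inputs, admissible noise and the graphs under consideration.

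The familiar fact that Perron vectors of directed graphs can be very skewed limits this entire class.

**Theorem 3.** Under (B), let an out-degree protocol be $\mu$-accurate with peak amplitude $A$ on all strongly connected graphs on $[n]$. For every integer $d$ with $\max\{1,\mu n\}<d\le n-3$,

$$
A>\tfrac12d^{\,n-d-2}.
$$

*Proof.* Start with a complete directed graph on $d+1$ agents and remove one link leaving an agent $i_0$. Attach a path $i_0\to i_1\to\dots\to i_m$, where $m=n-d-1$. Add links from the new agents to the original ones until all out-degrees equal $d$. The result is strongly connected.

Let $B_{ij}=1$ if $j\to i$ is a link, and $B_{ij}=0$ otherwise. By Perron–Frobenius there is $v>0$ with $Bv=dv$ and $\max_jv_j=1$. Along the path, $v_{i_\ell}\le d^{-\ell}$. The eigenvector equation at a maximizing agent gives $\sum_jv_j\ge d+1$.

Compare the noiseless executions with inputs $u=-\mathbf 1$ and $u'=-\mathbf 1+2v$. By induction in (11), their transmissions at time $k$ differ by $\psi(k)v$ for a scalar $\psi(k)$. The amplitude bound gives $|\psi(k)|\le2A$.

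Suppose that $2A\le d^{m-1}$. Give $i_m$ its input from $u$, and give every other agent its input from $u'$. Put noise $-\psi(k)v_{i_{m-1}}$ on the link entering $i_m$, noise $\psi(k)v_{i_m}$ on the links leaving it, and zero noise elsewhere. This noise is admissible.

By induction, $i_m$ has the same history as under $u$, while every other agent has the same history as under $u'$. The output of $i_m$ is therefore within $\mu$ of $-1$. But the true average is at least $-1+2d/n>-1+2\mu$, a contradiction. ∎

For the upper bound, let $M=(I+P)/2$. Consider the Markov chain that moves from $j$ to $i$ with probability $M_{ij}$.

**Theorem 4.** Let $\tau\ge1$ bound all expected hitting times of this chain on a class of strongly connected graphs on $[n]$. Put $N=\lceil12\tau/\mu\rceil$ and $\theta_0=12n/\mu$. Run (4) with $\beta(k)=1/2$ and $\theta(k)=\theta_0$ for $k<N$, and with zero gains afterwards. Under (B), $|z_i(N)-\bar u|\le\mu$ for all $i$, and the peak amplitude is $O(n^2\tau/\mu^2)$.

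One may take $\tau=n(2n)^n$ for all strongly connected graphs. One may take $\tau=2n^3$ for those in which every in-degree equals the corresponding out-degree.

*Proof.* We use a standard hitting-time identity [19, Ch. 2]. Let $\pi$ be the stationary distribution. Fix $i$, and let $h_j$ be the expected time to hit $i$ from $j$, with $h_i=0$. The mean return time to $i$ is $1/\pi_i$, so first-step analysis gives

$$
h^\top M-h^\top=\mathbf e_i^\top/\pi_i-\mathbf 1^\top.
$$

Multiplying by $M^k$ and telescoping, we obtain for all $t$ and $j$

$$
\Big|\sum_{k<t}(M^k)_{ij}-t\pi_i\Big|\le\pi_i\tau.\tag{12}
$$

Taking $t=N$ and $t=N+1$ shows that $(M^N)_{ij}\le3\pi_i\tau$. From (4),

$$
x(N)=\theta_0\sum_{k<N}M^ku+M^Nu+\tfrac12\sum_{k<N}M^{N-1-k}\eta_x(k).
$$

The entries of $\eta_x(k)$ have magnitude at most $n$. Hence (12) gives

$$
\left|\frac{x_i(N)}{\theta_0nN\pi_i}-\bar u\right|\le\frac\tau N+\frac{3\tau}{\theta_0N}+\frac n{\theta_0}\le\frac\mu4.
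$$

The same estimate holds for $y_i(N)$, with $1$ in place of $\bar u$. Thus $|z_i(N)-\bar u|\le(\mu/2)/(1-\mu/4)<\mu$.

Since $M$ is column stochastic, the $\ell^1$ norms of $x(k)$ and $y(k)$ never exceed $n+N(n\theta_0+n^2/2)$. This is the amplitude bound.

Every link has transition probability at least $1/(2n)$. From any start, a given agent is therefore hit within $n$ steps with probability at least $(2n)^{-n}$. This justifies $\tau=n(2n)^n$.

In a balanced graph, $\pi_j$ is proportional to $1+d_j$, so $\pi_jM_{ij}\ge1/(2n^2)$ on every link $j\to i$. The return-time formula bounds the expected hitting time from $i$ to $j$ by $1/(\pi_jM_{ij})\le2n^2$. Summing backward along a directed path justifies $\tau=2n^3$. ∎

**Corollary 4.1.** Let $\mu\to0$ with $\log(1/\mu)=o(n\log n)$. Under (B), the optimal peak amplitude of $\mu$-accurate out-degree protocols on all strongly connected graphs is $n^{(1+o(1))n}$. NR-PushSum attains this with the gains of Theorem 4.

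*Proof.* Apply Theorem 3 with $d=\lfloor n\max\{\mu,1/\log n\}\rfloor+1$. Then $d=o(n)$ and $d=n^{1-o(1)}$, which gives the lower bound. Theorem 4 gives the upper bound. ∎

## VI. Conclusion

For linear protocols at fixed accuracy, designing from $r$-hop views on noisy directed graphs costs worst-case energy $(2n/D)^{\Theta(D/r)}$, up to polynomial factors. The cost becomes polynomial if the design is centralized (Theorem 2 with $r=D$). Under bounded noise it also becomes polynomial if the graph is balanced (Theorem 4). Among out-degree protocols, the leading exponent of the amplitude of NR-PushSum cannot be improved in the range of Corollary 4.1. To reach polynomial energy on all strongly connected graphs, a protocol must either see to radius $\Omega(n/\log n)$ or process received signals nonlinearly before retransmitting. The sharp constant in the energy exponent remains open.

## Appendix

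### A. Proof of Lemma 2

Let $q=\lceil r/2\rceil$. From the start of $i_1,\dots,i_d$, cut $m=\lfloor d/q\rfloor$ consecutive blocks of $q$ agents. Choosing one agent from each block, together with $i_d$, gives gaps at most $2q-1\le r$.

A sample of $\lfloor D/q\rfloor$ independent uniform agents meets all the blocks with probability at least

$$
m!\,(q/n)^m\ge\big(mq/(en)\big)^m\ge(en/D)^{-D/q}.
$$

The last step holds because $x\log(en/(qx))$ increases on $(0,n/q]$. For $m=0$ the probability is one.

Take $N=\lceil n^2(en/D)^{D/q}\rceil$ independent samples. For a given sequence, all of them fail with probability at most $e^{-n^2}$. There are at most $(n+1)^n<e^{n^2}$ sequences, so some choice of samples serves every sequence.

Let $\mathcal F$ consist of all subsets of a sample enlarged by one arbitrary agent. Then

$$
|\mathcal F|\le Nn\,2^{D/q+1}\le4n^3(2en/D)^{D/q}\le4n^3(2n/D)^{6D/r}.\qquad∎
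$$

### B. Proof of Lemma 6

Both densities $f$ are symmetric, and their variances are $1$ and $1/3-2/\pi^2>1/8$. In both cases $\sqrt f$ is absolutely continuous on $\mathbb R$. Its derivative has $L^2$ norm $1/2$ or $\pi/2$, respectively. Hence $\|\sqrt{f(\cdot-t)}-\sqrt f\|_{L^2}\le2|t|$.

Squared Hellinger distance is subadditive over independent coordinates. The densities $F$ of $\eta$ and $F_h$ of $\eta+h$ therefore satisfy $\|\sqrt{F_h}-\sqrt F\|_{L^2}\le2\|h\|$. By Cauchy–Schwarz, $\frac12\int|F_h-F|\le\|\sqrt{F_h}-\sqrt F\|_{L^2}$. ∎
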